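\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Regret Proof for Online Pricing\\ with Reserve Price Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Niu, Zheng, Wu, Tang, and Chen proposed an ellipsoid based mechanism for pricing $T$ queries with $n$ features, reserve prices, and uncertain market values. Their main theorem bounds its worst-case regret under low uncertainty by $O(\max(n^2\log(T/n),\,n^3\log(T/n)/T))$. We give a short, self-contained proof of this theorem for the unchanged mechanism. The earlier argument bounds the smallest eigenvalue of the shape matrix $A$ from below. We follow $\log\det(I+A/\lambda)$, which is nonnegative by definition, and control its change with one Rayleigh quotient and the inequality $\log z\le z-1$. A single estimate covers shallow, central, and deep cuts. It also closes a gap in the original treatment of reserve prices, and yields the slightly sharper bound $O(n^2\log(2+T/n^2))$.
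\end{abstract}

\section{Introduction}

A broker who sells answers to queries over personal data must compensate the people who supplied the data. Each query therefore has a reserve price. Its market value is hidden, and the broker learns only whether her offer is taken. Niu \emph{et al.}~\cite{niu} designed a mechanism for this setting, building on the ellipsoid pricing of Cohen, Lobel, and Paes Leme~\cite{cohen}. The mechanism encloses the unknown feature weights in an ellipsoid, and cuts the ellipsoid when it is wide in the direction of the current query.

A regret analysis of this mechanism faces three challenges. The first is that small volume does not imply small width, because an ellipsoid can be long and thin. The proofs in~\cite{cohen,niu} exclude thin ellipsoids by studying the characteristic polynomial of a rank-one perturbation, and this is their longest step. The second is that an accepted reserve price can cut very deeply, so thin ellipsoids do occur. The third is that a rejected reserve price may teach the broker nothing, so she may explore in every round. The Appendix gives examples of the last two phenomena.

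We handle all three by padding the ellipsoid, in the analysis only: we replace its shape matrix $A$ by $A+\lambda I$. The padded ellipsoid is never thin, and a cut in a wide direction still reduces its volume, up to a small error. The idea of padding a knowledge set comes from the Steiner potential of Liu, Paes Leme, and Schneider~\cite{liu}. Our contributions are the following.

$\bullet$ We prove Theorem~1 of~\cite{niu} with the same mechanism, parameters, and regret. Lemmas~\ref{lem:det}--\ref{lem:count} below replace Lemmas~1--7 of that paper. We need no eigenvalue perturbation theory, no quoted volume estimate, and no comparison with a mechanism that ignores reserve prices.

$\bullet$ We count only those exploratory rounds in which a sale is possible. This restriction is needed: the bound on all exploratory rounds in~\cite[Lemma~7]{niu} fails as stated, although the theorem is true.

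Section~\ref{sec:overview} sets up the problem, and Section~\ref{sec:linear} contains the whole proof. Section~\ref{sec:ext} treats two boundary cases. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Technical Overview}\label{sec:overview}

\subsection{System Model}

We use the model of~\cite{niu}, with $T>n\ge2$ and natural logarithms. An adversary fixes $\theta^*\in\mathbb R^n$ with $\|\theta^*\|\le R$. In round $t$ it presents a feature vector $x_t$ with $\|x_t\|\le S$ and a reserve price $q_t\ge0$, the total compensation owed to the data owners. Both may depend on the past. The market value is
\[
v_t=m_t+\delta_t,\qquad m_t=x_t^\top\theta^*,
\]
where the noise $\delta_t$ is independent of $x_t$ and satisfies
\begin{equation}\label{eq:tail}
\Pr(|\delta_t|>z)\le C\exp\bigl(-z^2/(2\sigma^2)\bigr)\qquad(z>0)
\end{equation}
for some $\sigma>0$ and $C>1$. The broker either skips the query or posts a price $p_t\ge q_t$, which is accepted exactly when $p_t\le v_t$. Her revenue $\pi_t$ is $p_t$ after a sale and $0$ otherwise. As in~\cite{niu}, the notation $O(\cdot)$ treats $R$, $S$, and $C$ as constants.

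\subsection{Problem Formulation}

The regret in round $t$ is
\[
R_t=\mathbf 1\{q_t\le v_t\}\Bigl(\sup_p\,p\Pr_{\delta_t}(p\le m_t+\delta_t)-\pi_t\Bigr),
\]
where $m_t$ is held fixed in the probability. The worst-case regret is the supremum of $\mathbb E\sum_{t\le T}R_t$ over all adversaries.

\subsection{Proof Principles}

Substantial regret can arise only when the broker explores and $q_t\le v_t$. In such a round she either posts the midpoint of her estimate or sells at a higher reserve price. Either way, the cut is almost central or deeper, and the logarithm of the padded volume falls by $\Omega(1/n)$, up to an error caused by the padding. In other rounds it rises by at most that error. We choose the padding so that the errors total at most $n$, and sum over the rounds.

\section{Fundamental Analysis Under Linear Market Value Model}\label{sec:linear}

We first restate the mechanism, then record routine facts about the noise, and finally bound the regret.

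\subsection{Ellipsoid based Pricing Mechanism}

The following is Algorithm~2 of~\cite{niu}, with the parameters chosen there:
\[
\delta=\sqrt{2\log C}\,\sigma\log T,\qquad \epsilon=\max(n^2/T,\,4n\delta).
\]
The broker keeps the ellipsoid $\mathcal E_t=\{\theta:(\theta-c_t)^\top A_t^{-1}(\theta-c_t)\le1\}$, starting from $c_1=0$ and $A_1=R^2I$. On $\mathcal E_t$, the quantity $x_t^\top\theta$ ranges over $[\mu_t-w_t,\mu_t+w_t]$, where
\[
\mu_t=x_t^\top c_t,\qquad w_t=\sqrt{x_t^\top A_tx_t}.
\]
There are three kinds of rounds.
\begin{enumerate}
\item \emph{Skipped.} If $q_t\ge\mu_t+w_t+\delta$, she posts no price.
\item \emph{Conservative.} Otherwise, if $2w_t\le\epsilon$, she posts $p_t=\max(q_t,\mu_t-w_t-\delta)$.
\item \emph{Exploratory.} Otherwise, she posts $p_t=\max(q_t,\mu_t)$.
\end{enumerate}
In an exploratory round, put $y_t=1$ after acceptance and $y_t=-1$ after rejection. The \emph{depth} of the cut is
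\begin{equation}\label{eq:depth}
\alpha_t=\frac{y_t(p_t-\mu_t)-\delta}{w_t}.
\end{equation}
(After acceptance this is the negative of the parameter in~\cite{niu}, which lets us merge the two branches.) If $-1/n\le\alpha_t\le1$, she sets $b_t=A_tx_t/w_t$ and updates
\[
c_{t+1}=c_t+y_t\frac{1+n\alpha_t}{n+1}\,b_t,\qquad
A_{t+1}=\kappa(\alpha_t)\bigl(A_t-\beta(\alpha_t)\,b_tb_t^\top\bigr),
\]
where
\[
\kappa(\alpha)=\frac{n^2(1-\alpha^2)}{n^2-1},\qquad
\beta(\alpha)=\frac{2(1+n\alpha)}{(n+1)(1+\alpha)}.
\]
In every other case the ellipsoid is unchanged.

Let $r(\alpha)=n(1-\alpha)/(n+1)$, so that $\kappa(1-\beta)=r^2$. Write $P\preceq Q$ when $Q-P$ is positive semidefinite. Since $\beta\ge0$ and $x_t^\top b_t=w_t$, every update satisfies
\begin{equation}\label{eq:two}
A_{t+1}\preceq\kappa(\alpha_t)A_t,\qquad x_t^\top A_{t+1}x_t=r(\alpha_t)^2w_t^2.
\end{equation}

\subsection{Incorporating Uncertainty}

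Let $G$ be the event that $|\delta_t|<\delta$ for all $t\le T$. Letting $z\uparrow\delta$ in \eqref{eq:tail} and taking a union bound gives
\begin{equation}\label{eq:bad}
T\Pr(G^c)\le T^2C^{\,1-\log^2T}\le Ce^{1/\log C}=:K,
\end{equation}
because $2\ell-\ell^2\log C\le1/\log C$ for every real $\ell$. On $G$ we have the usual invariant of the ellipsoid method~\cite{gls}, whose verification we include for completeness.

\begin{lemma}\label{lem:valid}
On $G$, every $A_t$ is positive definite and $\theta^*\in\mathcal E_t$, so $|m_t-\mu_t|\le w_t$. Moreover, $\alpha_t<1$ in every exploratory round.
\end{lemma}
\begin{proof}
We use induction on $t$, and only exploratory rounds need attention. The feedback says $y_t(v_t-p_t)\ge0$, so $y_t(m_t-p_t)>-\delta$. Hence
\[
\alpha_t<y_t(m_t-\mu_t)/w_t\le1.
\]
Suppose that an update occurs, and evaluate $r$ and $\kappa$ at $\alpha_t$. Then $0<r^2\le\kappa$. Choose affine coordinates $u$ in which $\mathcal E_t$ is the unit ball and $u_1=y_tx_t^\top(\theta-c_t)/w_t$. The new center is $(1-r)e_1$, and the new shape matrix is the positive definite matrix $\operatorname{diag}(r^2,\kappa,\dots,\kappa)$. We have the identity
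\begin{equation}\label{eq:identity}
\frac{(u_1-1+r)^2}{r^2}+\frac{\|u\|^2-u_1^2}{\kappa}-1
=\frac{\|u\|^2-1}{\kappa}+\Bigl(\frac1{r^2}-\frac1\kappa\Bigr)(u_1-\alpha_t)(u_1-1).
\end{equation}
Indeed, after $\|u\|^2/\kappa$ is cancelled, the two sides have the same coefficient of $u_1^2$ and agree at $u_1=\alpha_t$ and $u_1=1$. At $\theta^*$ we have $\|u\|\le1$ and $\alpha_t\le u_1\le1$. The right side is then nonpositive, so $\theta^*\in\mathcal E_{t+1}$.
\end{proof}

\subsection{Worst-Case Regret}

For a number $\lambda>0$, to be chosen below, define
\[
\Phi_t=\log\det(I+A_t/\lambda)\ge0.
\]
We begin with an elementary determinant inequality (Lemma~\ref{lem:det}), apply it to one cut (Lemma~\ref{lem:cut}), and sum over the rounds (Lemma~\ref{lem:count}).

\begin{lemma}\label{lem:det}
If $P$ and $Q$ are positive definite $n\times n$ matrices with $P\preceq\kappa Q$, then for every $x\ne0$,
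\[
\frac{\det P}{\det Q}\le\kappa^{n-1}\,\frac{x^\top Px}{x^\top Qx}.
\]
\end{lemma}
\begin{proof}
The left side is the product of the eigenvalues of $Q^{-1/2}PQ^{-1/2}$. They all lie in $(0,\kappa]$, and the smallest is at most the Rayleigh quotient at $Q^{1/2}x$.
\end{proof}

\begin{lemma}\label{lem:cut}
On $G$, suppose that round $t$ updates the ellipsoid, and let $a=\min(\alpha_t,0)$. Then
\begin{equation}\label{eq:cut}
\Phi_{t+1}-\Phi_t\le-\frac{(1+na)^2}{n+1}+\frac{3\lambda S^2}{nw_t^2}.
\end{equation}
\end{lemma}
\begin{proof}
The functions $\kappa$ and $r^2$ decrease on $[0,1]$, so \eqref{eq:two} gives $A_{t+1}\preceq\kappa A_t$ and $x_t^\top A_{t+1}x_t\le r^2w_t^2$ with $\kappa=\kappa(a)$ and $r=r(a)$. As $-1/n\le a\le0$, we have $\kappa\ge1$ and $r^{-2}\le(1+1/n)^2\le1+3/n$. In particular, $A_{t+1}+\lambda I\preceq\kappa(A_t+\lambda I)$. With $\eta=\lambda\|x_t\|^2/w_t^2$, Lemma~\ref{lem:det} gives
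\[
e^{\Phi_{t+1}-\Phi_t}\le\kappa^{n-1}\,\frac{r^2+\eta}{1+\eta}\le\kappa^{n-1}r^2\Bigl(1+\frac{3\eta}{n}\Bigr).
\]
Take logarithms and apply $\log z\le z-1$ to $\kappa$, $r$, and $1+3\eta/n$. The claim follows from
\[
(n-1)(\kappa-1)+2(r-1)=\frac{(1-n^2a^2)-2(1+na)}{n+1}=-\frac{(1+na)^2}{n+1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:count}
On $G$, the number $N$ of exploratory rounds with $q_t\le v_t$ is at most
\[
\bar N=4n(n+1)\Bigl[1+\log\Bigl(1+\frac{12R^2S^2T}{n^2\epsilon^2}\Bigr)\Bigr].
\]
\end{lemma}
\begin{proof}
Take $\lambda=n^2\epsilon^2/(12S^2T)$. Every update has $w_t>\epsilon/2$, so the last term of \eqref{eq:cut} is at most $n/T$. Thus $\Phi_{t+1}-\Phi_t\le n/T$ in every round.

In a round counted by $N$, either $p_t=\mu_t$, or $p_t=q_t>\mu_t$ and the price is accepted. In both cases $y_t(p_t-\mu_t)\ge0$, so \eqref{eq:depth} and $\epsilon\ge4n\delta$ give $\alpha_t\ge-\delta/w_t\ge-1/(2n)$. Since also $\alpha_t<1$, an update occurs, and it has $1+na\ge1/2$. Summing over all rounds,
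\[
0\le\Phi_{T+1}\le n\log(1+R^2/\lambda)-\frac{N}{4(n+1)}+n.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
If $\delta=O(n/T)$, the mechanism has worst-case regret $O(n^2\log(2+T/n^2))$. It also satisfies the bound $O(\max(n^2\log(T/n),\,n^3\log(T/n)/T))$ of~\cite[Theorem~1]{niu} whenever that expression is positive, that is, for all $T>n$.
\end{theorem}
\begin{proof}
Write $m_t^+=\max(m_t,0)$. Markov's inequality and integration of \eqref{eq:tail} give
\[
\sup_p\,p\Pr_{\delta_t}(p\le m_t+\delta_t)\le m_t^++\mathbb E|\delta_t|\le m_t^++2C\sigma.
\]
Hence $R_t\le L_t+2C\sigma$, where $L_t=\mathbf 1\{q_t\le v_t\}(m_t^+-\pi_t)$. Prices are nonnegative, so $L_t\le RS$ always.

Assume $G$, and consider a round with $q_t\le v_t$. Lemma~\ref{lem:valid} gives
\[
\mu_t-w_t-\delta<v_t<\mu_t+w_t+\delta,
\]
so the round is not skipped. If it is conservative, the price is accepted and $p_t\ge\max(0,m_t-2w_t-\delta)$, so $L_t\le\epsilon+\delta$. At most $\bar N$ such rounds are exploratory. Adding the contribution of $G^c$ from \eqref{eq:bad}, we obtain
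\[
\mathbb E\sum_{t\le T}R_t\le RS(\bar N+K)+T(\epsilon+\delta+2C\sigma).
\]
The last term is $O(n^2)$, since $\delta=O(n/T)$, $\sigma=O(\delta)$, and $\epsilon=O(n^2/T)$. From $\epsilon\ge n^2/T$ we get $T/(n^2\epsilon^2)\le(T/n^2)^3$, so $\bar N=O(n^2\log(2+T/n^2))$. This proves the first bound.

For $T\ge2n$, the second bound follows from $2+T/n^2\le(T/n)^2$. For $n<T<2n$, the regret is at most $T(RS+2C\sigma)=O(n)$, while $n^2\log(T/n)\ge n/2$.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Market Values Without Uncertainty}

Suppose that there is no noise and the mechanism runs with $\delta=0$. Theorem~\ref{thm:main} still holds if $\|\theta^*\|<R$. The strict inequality in $G$ was used only to obtain $\alpha_t<1$ and $v_t<\mu_t+w_t+\delta$. Now \eqref{eq:identity} keeps $\theta^*$ in the interior of every $\mathcal E_t$, which gives both facts when $x_t\ne0$. Rounds with $x_t=0$ have no regret.

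\subsection{One-Dimensional Features}

For $n=1$ the formula for $\kappa$ is undefined, and the broker simply keeps the surviving subinterval. This means $A_{t+1}=r(\alpha_t)^2A_t$, with the same formula for the center, and Lemma~\ref{lem:valid} is immediate. In Lemma~\ref{lem:cut}, take $\kappa=1$ and use $2(r-1)=-(1+a)\le-(1+a)^2/2$. The rest is unchanged, and the regret is $O(\log T)$.

\section{Related Work}\label{sec:related}

\subsection{Ellipsoid based Pricing}

The update formulas, the invariant in Lemma~\ref{lem:valid}, and the decrease of the unpadded volume are classical~\cite{gls}. Cohen \emph{et al.}~\cite{cohen} brought them to contextual pricing. The division into exploratory and conservative rounds, the use of shallow cuts against noise, and the smallest-eigenvalue argument are theirs. That argument, or the count it yields, reappears in later work~\cite{saharoy,gaucher,feng}. Niu \emph{et al.}~\cite{niu} added reserve prices, and the mechanism and theorem studied here are due to them. We know of no earlier proof of their theorem that avoids the eigenvalue lower bound.

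\subsection{Potentials for Contextual Search}

The closest idea to ours is the Steiner potential of Liu \emph{et al.}~\cite{liu}, the volume of the knowledge set enlarged by a ball. They used it to obtain regret $O(n\log\log T+n\log n)$ for noiseless pricing. Gollapudi \emph{et al.}~\cite{gollapudi} applied it to cutting-plane rules, including one where the padding appears only in the analysis. Our $\Phi_t$ is a matrix analogue of this potential. Regularized log-determinants are also standard in linear bandits~\cite{abbasi}, where they measure a growing Gram matrix. Recently, Cosson \emph{et al.}~\cite{cosson} analyzed contextual search through the trace of the square root of a covariance matrix. They bound its decrease by a decrease along the context vector, a step similar in spirit to Lemma~\ref{lem:det}.

These works concern other algorithms, and their guarantees do not transfer to the mechanism of~\cite{niu}. What we add is Lemma~\ref{lem:cut}, which applies padding directly to the standard ellipsoid update at every depth, and its use with reserve prices in Lemma~\ref{lem:count}.

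\section{Conclusion}\label{sec:conclusion}

We have derived the regret bound of Niu \emph{et al.} from the two properties in \eqref{eq:two}: an update stretches no direction by much, and it contracts the queried direction. Both survive padding up to a small error, and the padded volume has an automatic lower bound.

\section*{Appendix}

Two examples show why reserve prices obstruct the earlier argument. Neither is needed for Theorem~\ref{thm:main}. In both, $n\ge2$, $S=1$, $\epsilon<2R$, and the noise is identically zero, which satisfies \eqref{eq:tail} for every $\sigma>0$.

\emph{Every round can be exploratory.} Take $\theta^*=0$, and let $x_t=e_1$ and $q_t=3R/4$ for all $t$. The first round is exploratory, and its price is rejected. Its depth is $-3/4-\delta/R<-1/n$, so no update occurs, and the same round repeats $T$ times. For fixed $n$ and large $T$, this exceeds the bound $20n^2\log(20RS^2(n+1)/\epsilon)$ stated in~\cite[Lemma~7]{niu}. These rounds have no regret, and Lemma~\ref{lem:count} does not count them.

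\emph{The ellipsoid can become arbitrarily thin.} Take $\theta^*=Re_1$, $x_1=e_1$, and $q_1=R$. The first round is exploratory, its price is accepted, and $\alpha_1=1-\delta/R$. By \eqref{eq:two}, $e_1^\top A_2e_1=(n\delta/(n+1))^2$. As $\sigma\to0$ this tends to zero, while $\epsilon\ge n^2/T$. With reserve prices, the smallest eigenvalue therefore has no positive lower bound in terms of $n$, $R$, $S$, and $\epsilon$ alone.

\end{document}
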